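\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Var}{\mathrm{Var}}

\title{When the Pass@$k$ Dominance Test Is Valid, and What It Detects:\\
A Sharp Threshold and the Exact Minimax Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{yang2026} tests whether a trained language model falls behind its base
model in pass@$k$ at some budget $k\le K$, using a multiplier bootstrap over
$m$ prompts. The test is proved valid and consistent for fixed $K$ and a fixed
law with positive variances. We let both vary with $m$. Suppose the paired
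differences have variance at least $v$. When $K$ is at least a power of $m$, the
test is uniformly valid \emph{if and only if}
$mv/\min\{\log\log K,\log m\}^3\to\infty$. The optimal general-purpose central
limit theorem requires $mv/\log^3K\to\infty$. We also prove a non-asymptotic
error bound for every $K$, and show that a small randomization makes the test
and its confidence band uniformly valid with no condition on the variances or
on $K$.

We then determine the power. In the valid range, with a common sampling depth
and $v\to0$, the test detects every loss that exceeds
$\sqrt{2\log\min\{\log K,1/v\}}$ standard errors by a fixed factor. No valid
test improves the constant. The upper bounds rest on the geometry of the
pass@$k$ estimator: in this range, its $K$ standardized coordinates point in
only $O(\log K)$ essentially different directions.
\end{abstract}

\section{Introduction}

How many sampling budgets can be inspected before a test for a pass@$k$
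crossover stops being reliable? \citet{yue2025} observed that models trained by
reinforcement learning with verifiable rewards (RLVR) can lead their base models
at small $k$ and trail them at large $k$. \citet[Theorem~1]{yang2026} gave this
observation a formal test. It studentizes the paired difference at each
$k\le K$, takes the minimum, and calibrates it with one Gaussian multiplier per
prompt. For fixed $K$ and a fixed law with positive variances, the test has
asymptotic level $\alpha$, is asymptotically exact when the two curves coincide,
and is consistent.

Evaluations fit this asymptotic regime poorly. Yang's experiments use $K=128$
with $m=1060$ prompts, and $K=4096$ with $m=3000$. The variances are also small,
because at large budgets the models disagree on only a few percent of prompts.
Recent high-dimensional theory covers some growth in $K$. The central limit
theorem of \citet{cckk2026} and \citet{he2026} allows arbitrary correlations, and
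with variance floor $v$ its error is of order $\{\log^3K/(mv)\}^{1/2}$. That
bound is optimal for general bounded vectors. Likewise, the detection boundary
for $K$ unstructured means is $\sqrt{2\log K}$ standard errors.

We show that for pass@$k$ curves, $\log K$ can be replaced by $\log\log K$ in
both statements, and that the resulting conditions are sharp.

\paragraph{Summary of contributions.}
\begin{enumerate}
\item \textbf{A necessary and sufficient condition for validity
(\S\ref{sec:level}).} Theorem~\ref{thm:level} bounds the size and coverage errors
uniformly over laws, budgets and sampling depths, and identifies where the test
breaks down. Corollary~\ref{cor:dither} removes the variance assumption.
\item \textbf{The detection boundary with its exact constant
(\S\ref{sec:power}).} Theorem~\ref{thm:power} strengthens consistency to minimax
optimality among all tests.
\item \textbf{The effective number of budgets (\S\ref{sec:geometry}).}
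Proposition~\ref{prop:cover} bounds the covering numbers of the standardized
difference curve under every count distribution.
\end{enumerate}

\section{A Sharp Validity Threshold for Paired Pass@$k$ Inference}\label{sec:level}

Prompts $i=1,\dots,m$ are i.i.d., with $m\ge3$. A prompt has success
probabilities $(p,q)$ under the base and trained models, and sampling depths
$n,n'\ge K$, which may vary between prompts. Given these, the counts
$c\sim\mathrm{Bin}(n,p)$ and $d\sim\mathrm{Bin}(n',q)$ are independent. Put
\[
\phi_k(c;n)=\binom{n-c}{k}\Big/\binom nk,\qquad
\psi(k)=\phi_k(c;n)-\phi_k(d;n').
\]
Then $D(k)=\E\psi(k)=\E[(1-p)^k-(1-q)^k]$ is the pass@$k$ advantage of the
trained model. Let $s(k)^2=\Var\,\psi(k)$, and let $\hat D(k)$ and $\hat s(k)^2$
be the sample mean and unbiased sample variance of the $\psi_i(k)$. With
independent standard normal multipliers $g_i$, set
$Z^*(k)=m^{-1/2}\sum_i g_i\{\psi_i(k)-\hat D(k)\}$ and
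\[
\cT=\min_{k\le K}\frac{\sqrt m\,\hat D(k)}{\hat s(k)},\qquad
\cT^0=\min_{k\le K}\frac{\sqrt m\{\hat D(k)-D(k)\}}{\hat s(k)},\qquad
\cT^*=\min_{k\le K}\frac{Z^*(k)}{\hat s(k)}.
\]
Yang's test rejects $H_0:\min_{k\le K}D(k)\ge0$ when $\cT<\hat q_\alpha$, the
conditional $\alpha$-quantile of $\cT^*$. The accompanying band is
$\hat D(k)\pm\hat c_{1-\alpha}\hat s(k)/\sqrt m$, where $\hat c_{1-\alpha}$ is the
conditional $(1-\alpha)$-quantile of $\max_k|Z^*(k)|/\hat s(k)$. Our results hold
under any convention for the event that some $\hat s(k)$ vanishes.

For $0<v\le1$, let $\cP(K,v)$ be the set of laws with $s(k)^2\ge v$ for all
$k\le K$. Let $\cP^=(K,v)$ be the subset with a \emph{common depth}, meaning that
$n=n'$ is a constant. Define
\[
h=1+\min\{\log K,\ \log\log(mK),\ \log m\}.
\]
In asymptotic statements $m\to\infty$, the level $\alpha\in(0,1)$ is fixed, and
$K$ and $v$ may depend on $m$.

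\begin{theorem}[Sharp validity threshold]\label{thm:level}\leavevmode
\begin{enumerate}
\item[(i)] \textbf{Sufficiency.} There is an absolute constant $C$ such that,
whenever $mv\ge2$, every $P\in\cP(K,v)$ satisfies
\[
\big|\Pr{}_P(\cT^0<\hat q_\alpha)-\alpha\big|
+\big|\Pr{}_P(\text{the band covers }D)-(1-\alpha)\big|
\le C\Big\{\frac{(h+\log(mv))^3}{mv}\Big\}^{1/6}.
\]
In particular, if $mv/h^3\to\infty$, the rejection probability is at most
$\alpha+o(1)$ uniformly over the null laws in $\cP(K,v)$. It equals
$\alpha+o(1)$ uniformly over those with $D\equiv0$.
\item[(ii)] \textbf{Necessity.} Suppose $\log K\ge(\log m)^a$ for a fixed $a>0$.
If $mv/h^3$ is bounded, there are laws $P_m\in\cP^=(K,v)$ with $n=K$ and
$D\equiv0$ such that $\liminf\Pr_{P_m}(\cT<\hat q_\alpha)>\alpha$. If
$mv/h^3\to0$, they can be chosen so that this probability tends to one.
\end{enumerate}
\end{theorem}

In the range of part~(ii), which includes $K\ge m^a$, we have
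$h\asymp\min\{\log\log K,\log m\}$. Part~(ii) also applies along subsequences. In
this range the test is therefore uniformly valid if and only if
\[
\frac{mv}{\min\{\log\log K,\log m\}^3}\longrightarrow\infty .
\]

What does $mv$ measure? At $k=n=n'$ and under $D\equiv0$, the number $m\,s(k)^2$
is the expected count of prompts solved by exactly one model. When $K$ is
polynomial in $m$, this effective count needs to exceed only $(\log\log m)^3$.
Yang's crossing certificate and first-loss interval are correct whenever the band
covers $D$, so part~(i) extends them too.

The floor $v$ is unknown in practice, but it can be enforced.

\begin{corollary}[Validity for every law]\label{cor:dither}
Choose $\tau\in(0,1]$ with $m\tau\ge2$. Draw independent fair signs
$\xi_i=\pm\sqrt\tau$, one per prompt, and apply the procedure to
$\psi_i(k)+\xi_i$. Then Theorem~\ref{thm:level}(i) holds with $v=\tau$ for
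\emph{every} law $P$, including laws with $s(k)=0$. For example,
$\tau=\min\{1,(\log m)^4/m\}$ gives validity uniformly over all $K$ and all $P$.
\end{corollary}

With this $\tau$, each standard error grows by at most $(\log m)^2/m$. Some
randomization is unavoidable if the size is to approach $\alpha$ at every law
with $D\equiv0$, since the counts are deterministic when $p=q=0$.

\section{What the Test Detects: The Exact Minimax Boundary}\label{sec:power}

Measure the strength of a loss in standard errors by
\[
\rho(P)=\max_{k\le K}\frac{-\sqrt m\,D(k)}{s(k)},
\qquad\text{and put}\qquad N=\min\{\log K,\ 1/v\}.
\]

\begin{theorem}[Detection boundary]\label{thm:power}
Assume $mv/h^3\to\infty$. If $\rho_m/\sqrt h\to\infty$, the power of the
dominance test tends to one uniformly over $\{P\in\cP(K,v):\rho(P)\ge\rho_m\}$.

Suppose also that $K\ge m^a$ for a fixed $a>0$ and that $v\to0$. Fix
$\varepsilon\in(0,1)$.
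\begin{enumerate}
\item[(i)] \textbf{Attainment.} The power tends to one uniformly over
$P\in\cP^=(K,v)$ with $\rho(P)\ge(1+\varepsilon)\sqrt{2\log N}$. For arbitrary
depths, it tends to one uniformly over $P\in\cP(K,v)$ with
$\rho(P)\ge(1+\varepsilon)\sqrt{4\log N}$.
\item[(ii)] \textbf{Optimality.} Take any tests whose size over the null laws in
$\cP^=(K,v)$ is at most $\alpha+o(1)$. Their power is at most $\alpha+o(1)$ at
some $P_m\in\cP^=(K,v)$ with $\rho(P_m)\ge(1-\varepsilon)\sqrt{2\log N}$.
\end{enumerate}
\end{theorem}

When $v\le1/\log K$, the boundary is $\sqrt{2\log\log K}$ standard errors. The
bootstrap attains it without knowing $v$, whereas the Bonferroni critical value
is asymptotic to $\sqrt{2\log K}$. The proof also bounds $\hat c_{1-\alpha}$.
Hence, if an early gain and a later loss both exceed the level in part~(i), the
band certifies the crossover with probability tending to one.

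For fixed $K$ and $P$, the quantity $h$ is bounded, and
Theorems~\ref{thm:level} and~\ref{thm:power} recover all three assertions of
Yang's theorem.

\section{Why the Cost Is Doubly Logarithmic: The Effective Number of Budgets}
\label{sec:geometry}

Let $X_k=\{\psi(k)-D(k)\}/s(k)$. Let $\cN(\eta)$ be the least number of classes
in a partition of $\{1,\dots,K\}$ such that $\|X_k-X_l\|_{L^2}\le\eta$ within
each class.

\begin{proposition}[Covering the standardized curve]\label{prop:cover}
Let $(c,d,n,n')$ have any law on integers with $0\le c\le n$, $0\le d\le n'$ and
$n,n'\ge K$. Suppose $\min_ks(k)^2\ge v$. Then, for $0<\eta\le1$,
\[
\text{\rm(a)}\quad\cN(\eta)\le\frac{C}{v\eta^2},\qquad\qquad
\text{\rm(b)}\quad\cN(\eta)\le\frac C\eta\log(2K)\log\frac2{v\eta}.
\]
If the depth is common, then also
\[
\text{\rm(c)}\quad\cN(\eta)\le\frac C{\eta^3}\log\frac{2K}v .
\]
\end{proposition}

No binomial structure is assumed, so the proposition applies to the empirical law
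that drives the bootstrap. Part~(a) is the usual bound for monotone processes.
Part~(b) holds because the estimator is nearly a low-degree polynomial in $k$ on
each dyadic block. Part~(c) gives the exact constant in Theorem~\ref{thm:power}.
It uses a factorization: the difference of two prompts' curves, divided by $k$,
is an affine function of a rescaled budget times a decreasing function.

For the lower bounds we place prompt difficulties on a geometric ladder, so that
different scales of $k$ see different prompts. Permuting difficulties cyclically
within triples leaves $D\equiv0$ but skews $\psi(k)$. The skewness moves $\cT$ by
order $h/\sqrt{mv}$, and Gaussian multipliers do not reproduce this shift. Since
$\cT$ fluctuates on the scale $h^{-1/2}$, the test fails when $mv\asymp h^3$.

\section{Related Work}

\paragraph{Inference for pass@$k$.}
The procedure studied here is that of \citet{yang2026}. \citet{sarkar2026},
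\citet{ye2026} and the preprint \citet{fixed2026} construct simultaneous
confidence sets on a \emph{fixed} benchmark, the last for differences between two
models. These sets condition on the prompts. Our target, like Yang's, is the
curve in the population from which prompts are drawn.

\paragraph{Gaussian and bootstrap approximation.}
The test is a studentized test of many moment inequalities \citep{cck2019}. Near
root-$m$ bounds for singular covariances are due to \citet{lopes2026} and
\citet{cckk2026}. We use the optimal bound of \citet{he2026} and \citet{cckk2026}
as a tool. Bootstrap bounds for rectangles and for self-normalized maxima appear
in \citet{cc2026} and \citet{wu2026}. Approximations for VC-type classes
\citep{cck2014} avoid dependence on $K$, but here they require $mv$ to exceed a
power of $\log m$. The role of skewness at the cubic threshold is known for one
Student statistic \citep{shao1999} and for independent coordinates
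\citep{koike2021}. Our counterexample must realize it inside the pass@$k$ model,
where the whole path between neighboring scales contributes to the critical
value.

\paragraph{Iterated logarithms and detection boundaries.}
Critical values of order $\sqrt{2\log\log}$ are classical for the standardized
empirical process \citep{eicker1979,jaeschke1979}. \citet{armstrong2016} develop
extreme-value theory for studentized conditional moment inequalities. In the
paired problem the dependence between the models is arbitrary, so there is no
single limiting process. The mixture argument in Theorem~\ref{thm:power}(ii) is
the standard one for sparse detection \citep{ingster2003}.

\section{Conclusion}

For budgets that grow at least polynomially with the number of prompts:
\begin{enumerate}
\item The paired bootstrap test is uniformly valid exactly when $mv$ dominates
$\min\{\log\log K,\log m\}^3$. A vanishing randomization enforces this condition.
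\item With a common depth and $v\to0$, the test is then minimax optimal, including
the leading constant.
\end{enumerate}
Evaluations should therefore report $\min_km\,\hat s(k)^2$, which estimates the
quantity that governs calibration.

\paragraph{Limitations.}
We do not compute the absolute constants, and we do not claim that the exponent
$1/6$ is optimal. If $K$ grows more slowly than every $\exp\{(\log m)^a\}$, our
condition is sufficient but is not shown to be necessary. For unequal depths, the
upper and lower detection bounds differ by a factor $\sqrt2$.

\appendix
\section{Mathematical Proofs and Notation}

We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the $L^2$ norm, and $|\cdot|$ for
the Euclidean norm. The constant $C$ may change between occurrences. For nonzero
vectors we often use
\begin{equation}\label{eq:norm}
\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.
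\end{equation}

\subsection{Proof of Proposition~\ref{prop:cover} (Covering Numbers)}

\paragraph{Part (a): monotonicity.}
The function $W(k)=\phi_k(c;n)+\phi_k(d;n')\in[0,2]$ is nonincreasing. For $k\le l$,
\begin{equation}\label{eq:mono}
|\psi(k)-\psi(l)|\le W(k)-W(l),\qquad
\|\psi(k)-\psi(l)\|^2\le2\{\E W(k)-\E W(l)\}.
\end{equation}
Group the budgets by the value of $\lfloor8\E W(k)/(v\eta^2)\rfloor$. Centering
contracts $L^2$, so by \eqref{eq:norm} each class has diameter at most $\eta$.

\paragraph{Polynomial approximation.}
Let $0<\delta\le1/2$, $\Lambda=\log(1/\delta)$ and $r=\lceil2e^2\Lambda\rceil$.
Fix a dyadic block $[R,2R)\cap[K]$. The number $\phi_k(c;n)$ is the probability of
no success in $k$ draws without replacement. If $Rc/n\ge\Lambda$, then
$\phi_k\le e^{-kc/n}\le\delta$ on the block. Otherwise the Bonferroni inequalities
give
\[
\Big|\phi_k(c;n)-\sum_{j=0}^{\min(r-1,c)}(-1)^j\binom kj\frac{\binom cj}{\binom nj}\Big|
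\le\binom kr\Big(\frac cn\Big)^r\le\Big(\frac{2e\Lambda}r\Big)^r\le\delta .
\]
Apply this to both models and center. On each block we obtain a polynomial $A$ of
degree less than $r$, with bounded, centered random coefficients, such that
\begin{equation}\label{eq:poly}
|\psi(k)-D(k)-A(k)|\le4\delta\quad\text{for all $k$ in the block.}
\end{equation}

\paragraph{Part (b): length of a polynomial curve.}
Take $\delta=\eta\sqrt v/32$. By \eqref{eq:norm}, $X_k$ is within $\eta/4$ of
$A(k)/\|A(k)\|$. The real zeros of the $L^2$-valued polynomial $A$ cut the line
into at most $r$ intervals. On each, $t\mapsto A(t)/\|A(t)\|$ is a smooth curve on
a finite-dimensional unit sphere. By Crofton's formula \citep{ek1995}, the length
of such a curve is $\pi$ times the expected number of parameters at which it meets
a uniformly random hyperplane through the origin. These parameters are roots of a
scalar polynomial of degree less than $r$, so the total length is at most $\pi r$.
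Cut the curves into at most $r+2\pi r/\eta$ pieces of length at most $\eta/2$.
There are at most $C\log(2K)$ blocks, which proves (b).

\paragraph{Part (c): an affine-times-decreasing factorization.}
Assume $K\ge2$. Let $\tilde\psi$ be an independent copy of $\psi$, and set
$f(k)=\{\psi(k)-\tilde\psi(k)\}/k$. The vectors $f(k)/\|f(k)\|$ have the same Gram
matrix as the $X_k$, and $\|f(k)\|^2\ge2v/K^2$.

For $0\le j<n$ put $e_j(k)=\binom{n-1-j}{k-1}/\binom{n-1}{k-1}$. For $k<K$ put
$\Delta_k=1/(n-k)$. Then
\[
\phi_k(c;n)=\frac kn\sum_{j\ge c}e_j(k),\qquad
e_j(k+1)=(1-j\Delta_k)e_j(k)=(1-j\Delta_k)_+e_j(k).
\]
Thus $f=\sum_j\sigma_je_j$, where $n\sigma$ is a sum of two signed indicators of
intervals. Such a sequence changes sign at most once.

Let $u_k=\sum_{i<k}\Delta_i$ and $a_k=(1,u_k/u_K)\in\mathbb R^2$. We claim that for
each outcome there are $\lambda\in\mathbb R^2$ and
$1\ge Y(1)\ge\dots\ge Y(K)\ge0$ such that
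\begin{equation}\label{eq:factor}
f(k)=(a_k\cdot\lambda)\,Y(k),\qquad |\lambda|\,Y(1)\le5K^2 .
\end{equation}
The claim is unaffected by replacing $f$ with $-f$. We may therefore assume that
$(j_*-j)\sigma_j\ge0$ for all $j$, for some real $j_*>0$. Define
$f'(k)=-\sum_jj\sigma_je_j(k)$, so that $f(k+1)-f(k)=\Delta_kf'(k)$. Two facts
follow.
\begin{enumerate}
\item[(F1)] $f'(k)+j_*f(k)=\sum_j(j_*-j)\sigma_je_j(k)$ is nonnegative and
nonincreasing.
\item[(F2)] $f'(k+1)\le(1-j_*\Delta_k)_+f'(k)$, because
$\sigma_j\{(1-j\Delta_k)_+-(1-j_*\Delta_k)_+\}\ge0$.
\end{enumerate}
Let $k_1$ be the first $k$ with $f'(k)\le0$, or $K$ if there is none. If $k_1<K$,
then on $[k_1,K]$ the function $f$ is nonincreasing by (F2) and nonnegative by
(F1). On $[1,k_1]$ it is strictly increasing, and by (F1) it is concave as a
function of $u_k$.

If $k_1=1$, take $\lambda=(f(1),0)$ and $Y=f/f(1)$, with $Y=1$ when $f\equiv0$.

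If $k_1>1$, interpolate the points $(u_k,f(k))$, $k\le k_1$, linearly and extend
the two end segments. This gives a strictly increasing concave function on
$\mathbb R$, with largest slope $f'(1)$ and a unique zero $u_*$. Set
\[
\lambda=f'(1)\,(-u_*,u_K),\qquad Y(k)=\frac{f(k)}{f'(1)(u_k-u_*)}.
\]
If $u_k=u_*$, read $f(k)/(u_k-u_*)$ as the left slope at $u_*$. Chord slopes of a
concave function are nonincreasing, so on $[1,k_1]$ the function $Y$ is
nonincreasing with values in $(0,1]$. If $k_1<K$, then $u_*\le u_{k_1}$. From
$k_1$ onward the numerator is nonnegative and nonincreasing while the denominator
increases, so $Y$ stays nonnegative and nonincreasing.

The first coordinate of $\lambda Y(1)$ is $f(1)\in[-2,2]$. The second has modulus
at most $|f(2)-f(1)|u_K/\Delta_1\le3K^2$, since $\Delta_i/\Delta_1\le i$. This
proves \eqref{eq:factor}.

\paragraph{Part (c): a determinant potential.}
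Put $V(k)=\lambda Y(k)$ and $H(k)=\E[V(k)V(k)^\top]+(v/K^2)I_2$. For $k\le l$ we
have $\{Y(k)-Y(l)\}^2\le Y(k)^2-Y(l)^2$. Hence
\begin{equation}\label{eq:loewner}
\|a\cdot V(k)-a\cdot V(l)\|^2\le a^\top\{H(k)-H(l)\}a\qquad(a\in\mathbb R^2).
\end{equation}
In particular $H(k)\succeq H(l)$. By \eqref{eq:factor}, $\log\det H$ decreases in
total by at most $C\log(2K/v)$.

Let $\gamma=\eta/12$. Split $[K]$ into at most $C\gamma^{-2}\log(2K/v)$ intervals
on which $\det H$ varies by a factor at most $1+\gamma^2$. Let $k$ be the first
point of one interval and $l$ any point of it. Both eigenvalues of
$H(l)^{-1}H(k)$ are at least one, and their product is at most $1+\gamma^2$. So
$H(k)-H(l)\preceq\gamma^2H(l)$. Also
$a_l^\top H(l)a_l\le\|f(l)\|^2+2v/K^2\le2\|f(l)\|^2$. Now \eqref{eq:loewner} gives
\[
\|f(l)-a_l\cdot V(k)\|\le\sqrt2\,\gamma\|f(l)\|.
\]
By \eqref{eq:norm}, $f(l)/\|f(l)\|$ is within $3\gamma$ of a unit vector in the
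span of the two components of $V(k)$. The unit vectors of this span split into
$C/\eta$ sets of diameter at most $\eta/2$. This proves (c). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:level}(i) and Corollary~\ref{cor:dither}
(Sufficiency)}

We use two known results.
\begin{enumerate}
\item[(CLT)] Let $U$ be a sum of independent centered vectors in $\mathbb R^b$,
each bounded by $\delta$ in maximum norm, and let each coordinate of $U$ have
variance one. Let $Z$ be centered Gaussian with the same covariance. Then
$|\Pr(U\in A)-\Pr(Z\in A)|\le C\delta\log^{3/2}(eb)$ for every rectangle $A$
(\citealp[Theorem~1]{cckk2026}; \citealp[Theorem~1.1]{he2026}).
\item[(AC)] For such a $Z$, the distribution function of $\min_jZ_j$ is
$(\sqrt{2\log b}+2)$-Lipschitz. This is Nazarov's inequality \citep{cck2017}.
\end{enumerate}
Write $\nu=mv\le m$, $\ell=h+\log\nu$ and $\delta_*=(\ell^3/\nu)^{1/2}$. We may
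assume that $\delta_*$ is below a small absolute constant, since otherwise the
bound is trivial. Note that $|X_k|\le4/\sqrt v$. For a function $y$ of one prompt,
put
\[
\GG y=m^{-1/2}\sum_iy_i,\qquad \GG^*y=m^{-1/2}\sum_ig_iy_i,\qquad
\|y\|_m^2=m^{-1}\sum_iy_i^2 .
\]
We work on the event $\sum_i|g_i|\le2m$, which has probability at least $1-1/m$.

\paragraph{Reduction to few budgets.}
We construct $S\subset[K]$ with $\log(e|S|)\le C\ell$ and a map $\pi:[K]\to S$ with
the following property. With probability at least $1-C/\nu$, for all $k$,
\begin{equation}\label{eq:net}
|\GG(X_k-X_{\pi k})|+|\GG^*(X_k-X_{\pi k})|\le\frac{C\ell}{\sqrt\nu},\qquad
\|X_k-X_{\pi k}\|_m\le C\sqrt{\ell/\nu}.
\end{equation}
There are three cases, according to the term that attains the minimum in $h$.

\emph{The minimum is $\log K$.} Take $S=[K]$ and $\pi k=k$.

\emph{The minimum is $\log m$.} Group budgets by $\lfloor m^4\E W(k)\rfloor$ into
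at most $2m^4+1$ intervals $I$, and choose one representative from each. The
variable $w_I=W(\min I)-W(\max I)\in[0,2]$ has mean at most $m^{-4}$. For
$k,l\in I$, \eqref{eq:mono} gives $|s(k)-s(l)|\le\sqrt2\,m^{-2}$. Since $v\ge1/m$,
it follows that
\[
|X_k-X_l|\le(w_I+C/m)/\sqrt v .
\]
By convexity of the exponential,
$\E\exp\{\sum_i(1+|g_i|)w_{I,i}\}\le(1+Cm^{-4})^m\le C$. With probability at least
$1-C/m$, all these sums are therefore at most $5\log m$. This gives \eqref{eq:net}.

\emph{The minimum is $\log\log(mK)$.} Then $\log K\le m$. Apply \eqref{eq:poly}
with $\delta=m^{-5}$ on every block. The coefficients span a space
$\mathcal V\subset L^2$ of centered variables, of dimension
$d_0\le C\log(2K)\log m\le Cm^2$. Each $X_k$ is uniformly within $4m^{-4}$ of some
$A_k\in\mathcal V$.

Choose representatives from the partition in Proposition~\ref{prop:cover}(b) with
$\eta=1/(\nu\sqrt{d_0})$. Then $\log(e|S|)\le C\ell$. As $\eta\ge m^{-2}/C$, we
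also have $\|A_k-A_{\pi k}\|\le C\eta$. For an orthonormal basis $(b_j)$ of
$\mathcal V$, each of
\[
\sum_j(\GG b_j)^2,\qquad\sum_j(\GG^*b_j)^2,\qquad\sum_j\|b_j\|_m^2
\]
has mean $d_0$. With probability at least $1-3/\nu$, all three are at most
$d_0\nu$. By Cauchy--Schwarz, the three quantities in \eqref{eq:net}, evaluated at
$A_k-A_{\pi k}$, are then at most $C\eta\sqrt{d_0\nu}=C/\sqrt\nu$. The remainders
add at most $Cm^{-7/2}$. This proves \eqref{eq:net}.

\paragraph{Removing the studentization.}
The variable $X_k^2$ has mean one, is bounded by $16/v$, and has variance at most
$16/v$. Apply Bernstein's inequality to $X_k$ and $X_k^2$, and the conditional
Gaussian tail bound to $\GG^*X_k$. Take a union bound over $S$ and use
\eqref{eq:net}. With probability at least $1-C/\nu$, for all $k\le K$,
\[
|\GG X_k|+|\GG^*X_k|\le C\sqrt\ell,\qquad
\big|\|X_k\|_m-1\big|\le C\sqrt{\ell/\nu},\qquad |\bar g|\le C\sqrt{\ell/m},
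\]
where $\bar g=m^{-1}\sum_ig_i$. We have the identities
\[
\frac{\hat s(k)^2}{s(k)^2}=\frac{m\|X_k\|_m^2-(\GG X_k)^2}{m-1},\qquad
\frac{Z^*(k)}{s(k)}=\GG^*X_k-\bar g\,\GG X_k .
\]
Put $M=\min_{k\in S}\GG X_k$ and $M^*=\min_{k\in S}\GG^*X_k$. On the same event,
\begin{equation}\label{eq:student}
\max_k\Big|\frac{\hat s(k)}{s(k)}-1\Big|\le C\sqrt{\ell/\nu},\qquad
|\cT^0-M|+|\cT^*-M^*|\le\eta_1:=\frac{C\ell}{\sqrt\nu}.
\end{equation}

\paragraph{Gaussian and bootstrap approximation.}
Let $\Sigma$ be the covariance of $(X_k)_{k\in S}$, and let $F$ be the
distribution function of the smallest coordinate of $N(0,\Sigma)$. Since
$\eta_1\sqrt\ell\le C\delta_*$, (CLT), (AC) and \eqref{eq:student} give
\begin{equation}\label{eq:T0}
\sup_t|\Pr(\cT^0\le t)-F(t)|\le C\delta_* .
\end{equation}

For the bootstrap we use the two-copy device of \citet{hoeffding1952}. Replace the
$g_i$ in $M^*$ by independent fair signs $\epsilon_i$. Let $Q(t)$ be the
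conditional probability, given the data, that the resulting minimum exceeds $t$.
When $\min_{k\in S}\|X_k\|_m\ge1/2$, apply (CLT) conditionally, after rescaling the
coordinates. This yields $|Q(t)-\Pr(M^*>t\mid\text{data})|\le C\delta_*$.

Let $\epsilon_i'$ be a second set of independent signs. Unconditionally, the
vectors $(\epsilon_iX_{k,i},\epsilon_i'X_{k,i})_{k\in S}$ are i.i.d.\ and centered,
with covariance $\mathrm{diag}(\Sigma,\Sigma)$. By (CLT),
$|\E Q(t)^j-\{1-F(t)\}^j|\le C\delta_*$ for $j=1,2$. Hence
$\E\{Q(t)-1+F(t)\}^2\le C\delta_*$.

Let $\hat F$ be the conditional distribution function of $\cT^*$. Then $\hat F(t)$
lies between the two values $\Pr(M^*\le t\pm\eta_1\mid\text{data})\pm\beta$, where
$\beta=\Pr(|\cT^*-M^*|>\eta_1\mid\text{data})$ has mean at most $C/\nu$. Using (AC)
once more,
\begin{equation}\label{eq:boot}
\sup_t\E\{\hat F(t)-F(t)\}^2\le C\delta_* .
\end{equation}

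\paragraph{Critical values.}
Let $\gamma=\delta_*^{1/3}$ and choose $t_\pm$ with $F(t_\pm)=\alpha\pm\gamma$. Take
$t_\pm=\pm\infty$ if the corresponding value lies outside $(0,1)$. By
\eqref{eq:boot} and Markov's inequality, $t_-\le\hat q_\alpha\le t_+$ except with
probability $C\delta_*/\gamma^2=C\gamma$. With \eqref{eq:T0} and continuity of $F$,
this gives $|\Pr(\cT^0<\hat q_\alpha)-\alpha|\le C\gamma$.

The same argument with the coordinates $\pm X_k$ gives the bound for the band.
Finally, $\cT\ge\cT^0$ under $H_0$, with equality when $D\equiv0$.

\paragraph{The randomized procedure.}
Adding $\xi$ preserves $D$ and makes every variance at least $\tau$. It leaves
\eqref{eq:mono} unchanged, alters only the constant coefficient in
\eqref{eq:poly}, and keeps $|X_k|\le4/\sqrt\tau$. The argument above, including
Proposition~\ref{prop:cover}(b), uses no other property of $\psi$. This proves
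Corollary~\ref{cor:dither}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:level}(ii) (Necessity)}

\paragraph{A ladder of difficulties.}
For integers $R,L\ge2$, let $p_0=1$, $p_L=0$, and $p_l=1-\exp(-R^{-l})$ for
$0<l<L$. Put $y_l(k)=(1-p_l)^k$ and $z_l(k)=y_l(k)-y_{l-1}(k)$. The vector
$z(k)\in\mathbb R^L$ is nonnegative and sums to one.

Let $l\in[L-1]$ be nearest to $\log_Rk$. Then $y_{l-1}(k)$ and $1-y_{l+1}(k)$ are
at most $R^{-1/2}$. As the integer $k$ traverses $[R^{l-1/2},R^{l+1/2}]$, the value
$y_l(k)$ falls from $1-O(R^{-1/2})$ to $O(R^{-1/2})$ in steps of at most $1/R$. We
obtain the following property.
\begin{enumerate}
\item[(L)] Every $z(k)$ is within $\ell^1$-distance $CR^{-1/2}$ of the polygon
joining the standard basis vectors of $\mathbb R^L$ in order. Every point of this
polygon is within that distance of some $z(k)$ with $k\le R^L$.
\end{enumerate}
We also use the standard variance bound for a $U$-statistic of order $k$ with
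kernel in $[0,1]$:
\begin{equation}\label{eq:ustat}
\Var\{\phi_k(c;n)\mid p\}\le k/n .
\end{equation}

\paragraph{A skewed null law.}
Fix $A>0$, on which constants below may depend. Set
\[
J=\lfloor\min\{\log K,m\}^{1/2}\rfloor,\qquad x=\sqrt{2\log J},\qquad
\mu=\lceil A^2x^6\rceil .
\]
By the assumption on $K$, we have $J\to\infty$ and $x^2\asymp h$. Use the ladder
with $R=J^4$ and $L=2J$, and let $n=n'=K$. Since $K\ge e^{J^2}$, eventually
$R^L\le K$.

For each class $j\in[J]$ create three prompt types $(j,1),(j,2),(j,3)$, with
\[
(p,q)=(p_{2j},p_{2j-2}),\qquad(p_{2j-2},p_{2j-1}),\qquad(p_{2j-1},p_{2j}).
\]
Each type has probability $\mu/m$, for a total of $3J\mu/m\le3\mu/J\to0$. All other
prompts have $p=q=0$. The marginals of $p$ and $q$ agree, so $D\equiv0$.

Let $\mathbf e_a$ be the basis vectors of $\mathbb R^{3J}$, indexed by types. The
vector of conditional means of $\psi(k)$ is $\sum_lz_l(k)\zeta_l$, where
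\[
\zeta_{2j-1}=\mathbf e_{j,1}-\mathbf e_{j,2},\qquad
\zeta_{2j}=\mathbf e_{j,1}-\mathbf e_{j,3}.
\]
By (L), these mean vectors trace the polygon
$\Gamma=\bigcup_{l<2J}[\zeta_l,\zeta_{l+1}]$ to within $O(J^{-2})$. Each
$\zeta\in\Gamma$ has at most four nonzero coordinates, coordinate sum zero, and
$1\le|\zeta|^2\le2$. Hence $s(k)^2\ge\mu/(2m)$ for all $k$ and large $m$.

If $mv/h^3$ is bounded, the law thus belongs to $\cP^=(K,v)$ for a large enough
fixed $A$. If $mv/h^3\to0$, it eventually does so for every fixed $A$.

\paragraph{Reduction to type counts.}
Let $N_a$ count the prompts of type $a$. The total variation distance between
$\mathrm{Bin}(m,w)$ and $\mathrm{Poisson}(mw)$ is at most $w$ \citep{barbour1984}.
Applying this to the total count, we may couple $(N_a)$ so that it equals a vector
of independent $\mathrm{Poisson}(\mu)$ variables with probability tending to one.

Write those variables as quantile transforms of independent standard normals $G_a$.
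Cram\'er's theorem \citep[Chapter~VIII]{petrov1975} gives, for
$\Pi\sim\mathrm{Poisson}(\mu)$ and $0\le t\le C\mu^{1/6}$,
\[
\Pr\{\pm(\Pi-\mu)>t\sqrt\mu\}
=\{1-\Phi(t)\}\,e^{\pm t^3/(6\sqrt\mu)}\{1+O((1+t)/\sqrt\mu)\}.
\]
By a union bound, with probability tending to one the restriction of $G$ to any two
consecutive classes has norm at most $(1+o(1))x$. On this event, inverting the
expansion gives
\begin{equation}\label{eq:cf}
N_a=\mu+\sqrt\mu\,G_a+G_a^2/6+O(1)\quad\text{uniformly in }a .
\end{equation}

Next we remove the binomial noise. By \eqref{eq:ustat} and Chebyshev's inequality,
the probability that some typed prompt has, for either model,
$|\phi_k-y_l(k)|>J^{-2}$ at some $k\le R^L$ is at most
$6J\mu\cdot J^4R^{2L}/K\to0$. Outside this event, for $k>R^L$ and $l<L$, both
$\phi_k$ and $y_l(k)$ are at most $2J^{-2}$ by monotonicity. For $l=L$ both equal
one.

Thus, when $k$ and $\zeta\in\Gamma$ are matched by (L),
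\[
\sum_i\psi_i(k)=\sum_a\zeta_aN_a+O(\mu/J),\qquad
\sum_i\psi_i(k)^2=\sum_a\zeta_a^2N_a+O(\mu/J).
\]
Only $O(J\mu)$ summands are nonzero, so
$m\hat s(k)^2=\{1+O(\mu/J)\}\sum_i\psi_i(k)^2$. Similarly, uniformly in $k$,
\[
\sqrt m\,Z^*(k)=\sum_a\zeta_a\sqrt{N_a}\,G_a^*+O_P(\mu/J),
\]
where the $G_a^*=N_a^{-1/2}\sum_{i\text{ of type }a}g_i$ are conditionally
independent standard normals.

Let $B$ be the radial projection of $\Gamma$ to the unit sphere, and $B^*$ that of
$\mathrm{diag}(\sqrt{N_a/\mu})\Gamma$. Since $\mu$ is polylogarithmic in $J$,
\begin{equation}\label{eq:reduce}
\cT=\min_{b\in B}\frac{\sum_ab_aN_a}{(\sum_ab_a^2N_a)^{1/2}}+o_P(1/x),\qquad
\cT^*=\min_{b\in B^*}b\cdot G^*+o_P(1/x).
\end{equation}

\paragraph{A Poisson limit along the arcs.}
The set $B$ consists of great-circle arcs $B_1,\dots,B_{2J-1}$. The arc $B_l$ has
length $\pi/3$ for odd $l$ and $\pi/2$ for even $l$. Let $r_l$ and $\omega_l$ be the
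length and direction of the projection of $-G$ onto its plane. They are
independent, $\omega_l$ is uniform on the circle, and $\Pr(r_l>r)=e^{-r^2/2}$.

Put $\kappa(b)=\sum_ab_a^3$. For fixed $t\in\mathbb R$ and $\theta\ge0$, define
\[
E_l=\Big\{\omega_l\in B_l,\ r_l>x+\frac{t-\theta\kappa(\omega_l)}x\Big\},\qquad
I(\theta)=\frac1{2\pi}\int_{B_1\cup B_2}e^{\theta\kappa(b)}\,db .
\]
Since $e^{-x^2/2}=1/J$, we have $\max_l\Pr(E_l)=O(1/J)$ and
$\sum_l\Pr(E_l)\to e^{-t}I(\theta)$. We claim that
\begin{equation}\label{eq:poisson}
\Pr\Big(\bigcup_lE_l\Big)\longrightarrow1-\exp\{-e^{-t}I(\theta)\}.
\end{equation}

Trim a fixed small angle $\eta$ from both ends of each arc. This changes both the
probability of the union and the sum of the probabilities by $O(\eta)$. The
$\zeta_l$ are linearly independent, so the trimmed arcs are disjoint. Only finitely
many configurations of two arcs occur, so their separation is bounded below by a
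positive constant depending on $\eta$.

If two trimmed events both occur, then $-G\cdot(\omega_l+\omega_{l'})\ge2x-o(1)$,
while $|\omega_l+\omega_{l'}|$ is bounded away from $2$. The restriction of $G$ to
the at most eight coordinates involved then has norm at least $(1+c_\eta)x$, with
$c_\eta>0$. This has probability $o(1/J)$.

Moreover, $E_l$ is independent of the family $\{E_{l'}:|l-l'|>2\}$. Under this
independence, Theorem~1 of \citet{agg1989} states that the probability that no
event occurs differs from $\exp\{-\sum_l\Pr(E_l)\}$ by at most
\[
\sum_{|l-l'|\le2}\Pr(E_l)\Pr(E_{l'})+\sum_{0<|l-l'|\le2}\Pr(E_l\cap E_{l'}).
\]
For the trimmed events this tends to zero. Letting $\eta\downarrow0$ proves
\eqref{eq:poisson}.

\paragraph{The bootstrap critical value.}
By \eqref{eq:cf}, $N_a/\mu\to1$ uniformly, so the arc lengths and separations of
$B^*$ converge uniformly to those of $B$. The proof of \eqref{eq:poisson} with
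$\theta=0$ therefore applies, conditionally on the data, to $(B^*,G^*)$.

The maximum of $-b\cdot G^*$ over $B^*$ exceeds $x+t/x$ exactly when one of the
corresponding events $E_l$ occurs or a vertex exceeds that level. The vertices
contribute probability at most $2J\{1-\Phi(x+t/x)\}=O(1/x)$. By \eqref{eq:reduce},
\begin{equation}\label{eq:qhat}
\hat q_\alpha=-x-\frac{t_\alpha+o_P(1)}x,\qquad\text{where }
\exp\{-e^{-t_\alpha}I(0)\}=1-\alpha .
\end{equation}

\paragraph{The rejection probability.}
Take $\theta=1/(3A)$ and $t>t_\alpha$. Suppose $E_l$ occurs, and put $b=\omega_l$.
Then $-b\cdot G=r_l\ge x-o(1)$, while $G$ has norm at most $(1+o(1))x$ on the
support of $b$. Hence $G_a=-xb_a+o(x)$ on that support. Using $\sum_ab_a=0$ and
\eqref{eq:cf},
\[
\frac{\sum_ab_aN_a}{\sqrt\mu}=-r_l+\frac{x^2\{\kappa(b)+o(1)\}}{6\sqrt\mu},\qquad
\frac{\sum_ab_a^2N_a}\mu=1-\frac{x\{\kappa(b)+o(1)\}}{\sqrt\mu}.
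\]
Since $\sqrt\mu\sim Ax^3$, the studentized ratio in \eqref{eq:reduce} at this $b$ is
\[
-r_l-\frac{\theta\kappa(b)+o(1)}x\le-x-\frac{t+o(1)}x .
\]
These errors are uniform in $l$. By \eqref{eq:qhat}, the test rejects on
$\bigcup_lE_l$, up to an event of vanishing probability. Letting
$t\downarrow t_\alpha$ in \eqref{eq:poisson} gives
\[
\liminf\Pr(\cT<\hat q_\alpha)\ge1-(1-\alpha)^{I(\theta)/I(0)} .
\]
On $B_2$ we have $\kappa=0$. On $B_1$ the vector $b$ is a positive multiple of
$(1,-y,y-1)$, whose cubes sum to $3y(1-y)>0$ for $0<y<1$. So $I(\theta)>I(0)$,
which proves the first assertion. Also $I(\theta)\to\infty$ as $A\to0$, and a
diagonal choice of $A$ proves the second. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:power} (Detection Boundary)}

\paragraph{Upper bounds.}
By \eqref{eq:student}, $\max_k|\hat s(k)/s(k)-1|\to0$ in probability, uniformly over
$\cP(K,v)$. With probability tending to one, the empirical law therefore has
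variance floor $v/2$. Proposition~\ref{prop:cover} gives it covering numbers
$\cN(\eta)\le CN'\eta^{-3}$, where
\[
N'=\min\{K,\ 1/v,\ \log(4K)\log(4/v)\}.
\]
For a common depth we may instead take $N'=\min\{1/v,\log(4K/v)\}$.

Given the data, $Z^*(k)/\hat s(k)$ is $\sqrt{1-1/m}$ times a unit-variance Gaussian
process. The canonical metric of that process is the empirical $L^2$ distance
between the standardized coordinates. Bound the maximum over one representative per
class at scale $\eta$, and bound the increments within classes by Dudley's
inequality \citep[Corollary~2.2.8]{vw1996}. This gives
\begin{align*}
\E\Big[\max_k\frac{|Z^*(k)|}{\hat s(k)}\,\Big|\,\text{data}\Big]
&\le\sqrt{2\log\{2\cN(\eta)\}}+C\int_0^\eta\sqrt{\log\{2\cN(u)\}}\,du\\
&\le(1+C\eta)\sqrt{2\log N'}+C_\eta .
\end{align*}
By Gaussian concentration, $-\hat q_\alpha$ and $\hat c_{1-\alpha}$ exceed this bound
by at most $\sqrt{2\log(2/\alpha)}$.

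At a budget attaining $\rho(P)$, Chebyshev's inequality gives, uniformly in $P$,
\[
\cT\le\{-\rho(P)+O_P(1)\}\{1+o_P(1)\}.
\]
Eventually $v\ge1/m$, so the first choice of $N'$ satisfies $\log N'\le Ch$. This
proves the opening assertion. If $K\ge m^a$, then $\log(1/v)\le a^{-1}\log K$. Hence
$N'=O(N)$ for a common depth and $N'=O(N^2)$ in general. Since $N\to\infty$, a small
fixed $\eta$ proves part~(i).

\paragraph{Least favorable alternatives.}
Let $J=\lfloor N/(2\log N)\rfloor$, so that $\log J\sim\log N$ and $J^J\le\sqrt K$.
Use the ladder with $R=L=J$, and let $n=n'=K$.

Under $P_0$, a prompt has a uniform class $j\in[J]$ and an independent fair sign
$\sigma$. Set $(p,q)=(p_j,p_{j-1})$ if $\sigma=1$, and reverse the pair otherwise.
The conditional mean of $\psi(k)$ is $\sigma z_j(k)$, so $D\equiv0$.

Under $P_j$, change only the sign distribution in class $j$, giving it mean $-\beta$,
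where
\[
\beta=(1-\gamma)\sqrt{2J\log N/m},\qquad\gamma=\varepsilon/2 .
\]
Here $\beta^2\le N/m\le1/(mv)\to0$, and $D(k)=-\beta z_j(k)/J$.

By (L), under each of these laws and for every $k$,
\[
s(k)^2\ge J^{-1}|z(k)|^2-J^{-2}\ge\{1/2-o(1)\}/J\ge v ,
\]
since $1/J\ge2v\log N$. So all of them belong to $\cP^=(K,v)$. Again by (L), there is
$k_j\le\sqrt K$ with $z_j(k_j)=1-o(1)$, uniformly in $j$. By \eqref{eq:ustat},
$s(k_j)^2\le1/J+2/\sqrt K=\{1+o(1)\}/J$. Thus, for large $m$ and all $j\ge1$,
\[
\rho(P_j)\ge\{1-o(1)\}\beta\sqrt{m/J}\ge(1-\varepsilon)\sqrt{2\log N}.
\]

\paragraph{Indistinguishability.}
Reveal the classes and signs, which can only help a test. The likelihood ratio of
$P_j$ to $P_0$ is
$\mathcal L_j=\prod_i(1-\beta\sigma_i\mathbf 1\{\text{prompt $i$ has class }j\})$.
Under $P_0$ and given the classes, the $\mathcal L_j$ are independent with mean one.

For independent centered $U_j$ and $1\le r\le2$, \citet{vbe1965} proved that
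$\E|\sum_jU_j|^r\le2\sum_j\E|U_j|^r$. Apply this conditionally with $r=1+\gamma$, and
use $\E_0|\mathcal L_1-1|^r\le2\E_0\mathcal L_1^r$. We obtain
\begin{align*}
\E_0\Big|\frac1J\sum_j\mathcal L_j-1\Big|^{1+\gamma}
&\le4J^{-\gamma}\Big[1+\frac1J\Big\{\frac{(1+\beta)^{1+\gamma}+(1-\beta)^{1+\gamma}}2-1\Big\}\Big]^m\\
&\le4\exp\Big[\gamma\{(1+\gamma)(1-\gamma)^2-1+o(1)\}\log N\Big]\longrightarrow0 .
\end{align*}
For any test, the average rejection probability over $P_1,\dots,P_J$ therefore
exceeds the rejection probability under $P_0$ by at most $o(1)$. Some $P_j$ then has
power at most $\alpha+o(1)$, which proves part~(ii). \hfill$\square$

\end{document}
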